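# Private Costs and the Cold Start: What a Recommender Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much of first-best welfare a recommender can secure without transfers when users privately know their outside options. The platform offers each user at most one product from a catalog of independent products with nonnegative qualities, and users cannot obtain the others. Priors, review technologies and the discount factor are arbitrary. For every distribution $F$ of outside options with mean $m\in(0,\infty)$, we determine the worst-case share of first-best welfare up to universal constants. It is $(m/T)\ln(T/m)$, where $T$ is an explicit, possibly infinite, functional of the lower tail of $F$. When $F$ is concave and the products are identically distributed or can be offered anonymously, we obtain an exact answer. The worst-case loss relative to the Gittins value is $\int_0^\infty (1-F)/F$, and a policy that discloses nothing and does not depend on $F$ attains this bound. The share guaranteed by full transparency is at most $F(0)$.

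**Keywords:** experimentation, social learning, information design, cold start.
**JEL Codes:** D82, D83.

## 1 Introduction

A platform learns about a product only when someone tries it, and users try it only when they expect it to beat their alternatives. Che and Hörner (2015) show how a recommender can escape this circle. She pools recommendations based on good news with recommendations based on no news, or "spam." The resulting trials produce more good news, which supports more spam.

Their analysis is largely silent on how well this works when the platform cannot see what each user gives up to try a product. For that case they study a two-type example, and they show that full transparency is optimal for one product of binary quality when costs are uniform. Private costs seem to take the force out of information design.

We ask a question that can be answered for all cost distributions. Fix the distribution $F$ of users' outside options. What share of first-best welfare can a recommender guarantee, whatever the catalog and however it is learned about? We keep the binary decision of Che and Hörner: a user takes the product on offer or keeps his outside option. We allow any number of independent products of nonnegative quality, any priors and any review technologies. There are no transfers and no background research.

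Proposition 1 determines this share, up to universal constants, for every $F$ with finite positive mean. Two quantities matter. One, $\sup c/F(c)$, measures how long a test can be stalled before it produces any news. The other, $\int dc/\hat F(c)$, where $\hat F$ is the concave envelope of $F$, measures how long credibility takes to grow from nothing. Both are computed near zero. A positive share can be guaranteed if and only if both are finite. The mechanism that achieves the guarantee alternates between spam and transparency, and the matching impossibility result covers menus and randomization.

Proposition 2 is exact. Suppose the products are identically distributed or can be offered anonymously. The platform can offer whatever the Gittins rule selects and say nothing else. This loses at most $\int_0^\infty(1-F)/F$ relative to the Gittins value. If $F$ is concave, no mechanism has a smaller worst-case loss.

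Private costs therefore need not favor transparency. If $F(c)=\sqrt c$ on $[0,1]$, silence loses at most $1$ in every such market, however valuable the catalog. Transparency guarantees no positive share at all.

Our paper belongs to the literature on incentivized exploration begun by Kremer, Mansour and Perry (2014) and Che and Hörner (2015). Lyu (2024) allows inconclusive signals about one product of binary quality. Mansour, Slivkins and Syrgkanis (2020) and Sellke and Slivkins (2021) treat many products with free choice among them, and the latter make exploration grow exponentially. Immorlica, Mao, Slivkins and Wu (2019) add private types. The guarantees in these three papers depend on the prior. Diverse tastes can also sustain exploration under full disclosure (Kannan et al., 2018; Acemoglu et al., 2022).

The worst-case comparison with the Gittins value comes from Frazier, Kempe, Kleinberg and Kleinberg (2014), as does the catalog of long shots used in one of our impossibility results. They, and Han, Kempe and Qiang (2015), study payments under a public history. We also borrow several tools: the envelope argument for privately informed receivers (Kolotilin et al., 2017), concavification (Kamenica and Gentzkow, 2011), Weber's (1992) accounting for index policies, and the assembly of single-product plans into one policy (Whittle, 1988; Guha and Munagala, 2007; Alaei, 2014).

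## 2 Illustrative Example

This section is heuristic. Consider a large catalog of long shots. Each product is almost surely worthless, has a tiny chance of being a great hit, and is revealed by one trial. Time is continuous and the discount rate is one. Let $w$ be the expected quality of the best product found so far. If a fraction $x$ of users experiment, then $\dot w=Lx$ for some constant $L$. With $x\equiv1$, the discounted value of the catalog is $L$.

**Transparency.** A user who is offered an untried product knows it is untried. He accepts only if his outside option is essentially zero, so $x=F(0)$.

**Silence.** Suppose the platform offers a hit if it has one and a new product otherwise, without saying which. The offer is worth $w$, so
$$\dot w=LF(w),\qquad w(0)=0 .$$
When $F(0)=0$, a solution can leave zero if and only if $\int_0 dw/F(w)<\infty$. This is Osgood's (1898) criterion. Raising $w$ by $dw$ takes time $dw/(LF(w))$, during which a fraction $1-F(w)$ of the trials is forgone. For large $L$, the total loss is about $\int(1-F)/F$.

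**Spam.** The platform can concentrate its credibility on a few recommendations and make each of them more convincing. This raises $x$ from $F(w)$ to the concave envelope $\hat F(w)$.

Concentrating credibility requires news, however. If a product with prior mean $c$ must be tried many times before anything is learned, those trials proceed at speed $F(c)$ whatever the platform says. We show that, up to constants, these are the only two obstacles.

## 3 Model

There are finitely many products. Product $i$ has an integrable quality $\theta_i\ge0$ with mean $\mu_i$. Its $n$th consumption shows the designer a signal $Y_{i,n}$. The joint law of $(\theta_i,Y_{i,1},Y_{i,2},\dots)$ is arbitrary, and these families are independent across products. Write $M_{i,n}=E[\theta_i\mid Y_{i,1},\dots,Y_{i,n}]$. A *market* consists of such a catalog and a discount factor $\delta\in(0,1)$.

One agent arrives at each date $t=0,1,\dots$. He privately knows his outside option $C_t\ge0$, which is his opportunity cost of consumption. The $C_t$ are i.i.d. and independent of the catalog, with distribution function $F$ and mean $m\in(0,\infty)$. Markov's inequality gives $F(2m)\ge1/2$.

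The designer commits to a mechanism without transfers. At each date she may exchange messages with the agent, using her observations and private randomization. She then offers at most one product. The agent knows the market, the mechanism and the date, and he sees the product's name, but he does not see the history. He receives $\theta_i$ if he consumes the product and $C_t$ otherwise. He acts optimally and consumes when indifferent.

Write $\langle a_t\rangle=(1-\delta)\sum_t\delta^ta_t$. Welfare $W$ is this average of the agents' expected payoffs, outside options included. We use three benchmarks.

- **Second-best:** $W^{SB}$ is the supremum of welfare over mechanisms.
- **First-best:** $W^{FB}$ is the supremum when the designer observes each $C_t$ and dictates choices.
- **Gittins value:** $V$ is the maximum when every agent must consume the product she selects.

Agents can always decline, so $W^{SB}\ge m$. Qualities are nonnegative, so $V\le W^{FB}\le V+m$. Our object is
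$$\alpha(F)=\inf_{\text{markets}}\ W^{SB}/W^{FB}.$$

## 4 The Optimal Guarantee

Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$. Define
$$S=\sup_{0<c\le2m}\frac{c}{F(c)},\qquad J=\int_0^{2m}\frac{dc}{\hat F(c)},\qquad T=S+J\in[4m,\infty].$$

**Proposition 1.** *There is a universal constant $c_0>0$ such that, for every $F$ with $T<\infty$,*
$$c_0\,\frac mT\ln\frac Tm\ \le\ \alpha(F)\ \le\ 11\,\frac mT\ln\frac Tm .$$
*If $T=\infty$, then $\alpha(F)=0$.*

The proposition follows from two lemmas. Their constants are not optimized.

**Lemma 1.** *If $T<\infty$, then in every market with $V>0$,*
$$W^{SB}\ge10^{-5}\,V e^{-600\,T/V}.$$

**Lemma 2.** *For all $L,\varepsilon>0$, there is a market with identically distributed products in which $V\ge L-\varepsilon$ and*
$$W^{SB}\le5m+Le^{-T/(2L)}+\varepsilon .$$
*The bound holds even if the designer can conceal product names.*

The mechanism behind Lemma 1 runs a campaign for each product. A campaign starts at a secret random date, and the probability of having started doubles from one round to the next. Each round has two phases.

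In the *spam phase*, the product is offered without comment. The agent cannot tell whether it did well in the previous round or has just been launched. The designer chooses the pooled belief to obtain the most trials per unit of credibility. The total length of these phases is governed by $J$.

In the *transparent phase*, the designer reports the progress of the test and continues until the evidence is strong enough to support the next round. A single such phase can take time proportional to $S$, and there can be arbitrarily many of them. The key observation is that they use disjoint portions of the same sequential test. Their *total* length is therefore also governed by $S$.

Three cases illustrate the formula.

1. If $F(c)=c^a$ on $[0,1]$, then $\alpha(F)>0$ exactly when $a<1$. The uniform distribution is the boundary case.
2. If $F$ is concave, then $S\le4m$. Hence $\alpha(F)>0$ exactly when $\int_0dc/F(c)<\infty$.
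3. Suppose a fraction $\rho\le1/2$ of agents are "fans" with zero cost and the rest share one positive cost, as in the baseline of Che and Hörner. Then $S$ dominates, and $\alpha(F)$ is of order $\rho\ln(1/\rho)$. The worst markets here have delayed reviews, which their exponential technology rules out.

## 5 Silent Recommendations

Under the *silent policy*, the designer offers the product selected by the Gittins rule and sends no message. She repeats the offer until someone accepts. She either conceals the product's name or, if products are identically distributed, secretly permutes the names at the outset. Let
$$I(F)=\int_0^\infty\frac{1-F(c)}{F(c)}\,dc .$$

**Proposition 2.** *Consider markets in which the products are identically distributed or their names can be concealed.*

*(i) For every $F$, the silent policy attains $W\ge V-I(F)$ in every such market.*

*(ii) If $F$ is concave on $[0,\infty)$, with an atom at zero allowed, then*
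$$\sup_{\text{markets}}\,(V-W^{SB})=I(F).$$

One policy thus minimizes the worst-case loss for all concave distributions at once. Measured against $W^{FB}$ instead of $V$, the worst-case loss for concave $F$ lies between $I(F)$ and $I(F)+m$.

For $F(c)=c^a$ with $a<1$, the loss is $a/(1-a)$. With a fraction $\rho$ of fans and unit exponential costs for the rest, it is $\ln(1/\rho)$.

The reason is a balance between two effects. A refusal is costly when further trials are valuable. But valuable trials also raise the quality of later offers quickly, and so they shorten the period of refusals. These effects cancel, leaving a bound that does not depend on the catalog.

## 6 Transparency and Free Choice

Under *full transparency*, the designer still selects the offer, but agents observe all past consumption and signals.

**Proposition 3.** *(i) Under full transparency, the worst-case share of first-best welfare is at most $F(0)$.*

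*(ii) If agents may consume any product in the catalog by name, the worst-case share is zero for every $F$, even under the best mechanism.*

Part (i) is consistent with Che and Hörner's optimality of transparency, which concerns a single product and uniform costs. Part (ii) shows that our restriction to the offered product is needed. A freely available product of known quality puts a floor under everyone's outside option and removes the lower tail of $F$.

## 7 Conclusion

When a platform controls which product is on offer, the lower tail of users' outside options determines whether it can overcome the cold start across all catalogs of independent products. We have characterized the resulting guarantee up to constants for every distribution with finite positive mean. For concave distributions and interchangeable or anonymous products, we have found the exact worst-case loss. The exact loss for non-concave distributions, and for heterogeneous named products, remains open.

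## Appendix

### Index policies

Let $\Gamma_{i,n}$ be the Gittins index of product $i$ after $n$ trials:
$$\Gamma_{i,n}=\operatorname*{ess\,sup}_{\tau>n}\frac{E[\sum_{k=n}^{\tau-1}\delta^kM_{i,k}\mid Y_{i,1},\dots,Y_{i,n}]}{E[\sum_{k=n}^{\tau-1}\delta^k\mid Y_{i,1},\dots,Y_{i,n}]}\ \ge\ M_{i,n}.$$
Divide the product's trials into consecutive *runs*. A run that begins at index $\ell$, its *level*, lasts $d\in\{1,\dots,\infty\}$ trials, until the index is again at most $\ell$.

We use two standard facts (Gittins and Jones, 1974; Mandelbaum, 1986; El Karoui and Karatzas, 1993). First, the end of the run attains the supremum above. With $\delta^\infty=0$, this says
$$E[(\theta_i-\ell)(1-\delta^d)\mid\text{history at the start of the run}]=0.\tag{1}$$
Second, $V$ is attained by always starting a run of a product with the highest index.

Let $i_s$ be the product used at step $s=0,1,\dots$ of this policy, and let $\kappa_s$ be the level of the current run. Then $\kappa_s$ is nonincreasing, and (1) gives $V=\langle E\kappa_s\rangle$.

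### Proof of Lemma 1

Put $h=V/1024$ and $\lambda=(1-\delta)V/4$. If $h<2m$, use $W^{SB}\ge m$. If some $\mu_i\ge h$, offer that product forever. We may therefore assume $h\ge2m$ and $\mu_i<h$ for all $i$.

**Step 1: Tests.** Let $N_i$ be the first $n\ge0$ with $\Gamma_{i,n}\le V/2$, and put
$$\Phi_i=E\sum_{n<N_i}(1-\delta)\delta^n(\theta_i-V/2).$$
The trials before $N_i$ are exactly those in runs of level above $V/2$. By (1), we may replace $\theta_i$ by the level of the run, so $\Phi_i\ge0$. A product's trial number $n$, counted from zero, occurs at a step $s\ge n$. Hence
$$V\le V/2+\langle E(\kappa_s-V/2)^+\rangle\le V/2+\sum_i\Phi_i .$$

Fix a product and drop its subscript. Let $H$ be the first $n$ with $M_n\ge V/4$. Test the product until $N\wedge H$, but abandon it with independent probability $1-\delta$ after each trial. Call the test a *success* if it reaches $H$ without being abandoned.

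Let $\tau$ be the length of the test. Let $X_n$ be the conditional expectation of $M_\tau1_{\text{success}}$ given the first $n$ signals and coin flips. Then $X$ is a uniformly integrable martingale, $0\le X_n\le M_n$ for $n\le\tau$, and $X_\tau\in\{0\}\cup[V/4,\infty)$. Moreover,
$$E\tau=E\sum_{n<N\wedge H}\delta^n,\qquad \nu:=X_0=E[\delta^HM_H;\,H\le N,\ H<\infty].$$
Split the sum defining $\Phi$ at $H$. The terms before $H$ contribute at most $-\lambda E\tau$, and the rest contribute at most $\nu$. Thus
$$\lambda E\tau\le\nu,\qquad \bar\nu:=\sum_i\nu_i\ge V/2.\tag{2}$$
Discard products with $\nu=0$. For the others $\tau\ge1$, so $\lambda\le\nu<h$. In particular, $1-\delta<1/256$.

**Step 2: Targets.** For the fixed product, let $h_k=2^{k-r}h$ for $k=0,\dots,r$, with $r$ chosen so that $h_0\le\nu<2h_0$. Let $z_k$ be the largest minimizer of $z/F(z)$ over $\{h_k,\dots,h_r\}$, and let $s_k=z_k/F(z_k)$. The $z_k$ are nondecreasing.

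We claim that $F(z)\le(h_k+2z)/s_k$ for all $z\ge0$.

- For $z\le h_k$, use $F(h_k)\le h_k/s_k$.
- For $h_k<z\le h$, round $z$ up to the grid.
- For $z>h$, use $1\le2F(h)\le2h/s_k$.

The bound is affine, so $\hat F(h_k)\le3h_k/s_k$. Therefore $s_k\le6\int_{h_k/2}^{h_k}dx/\hat F(x)$, and
$$\sum_{k=0}^rs_k\le6(J+2h).\tag{3}$$
Also $x/F(x)\le S':=S+4h$ for $0<x\le2h$.

Let $\tau_k$ be the first $n$ with $X_n=0$ or $X_n\ge2z_k$, and set $\tau_{-1}=0$. Since $2z_k\le V/4$, we have $\tau_k\le\tau$. With $e_k=E(\tau_k-\tau_{k-1})$, (2) gives
$$\sum_ke_k\le\nu/\lambda.\tag{4}$$

**Step 3: A campaign.** We first describe an auxiliary process for one product. It is launched at most once and then occupies the offer slot until it is withdrawn. At each date when its test is running there is a *target* $z$, and the test advances one trial with probability $F(z)$. The product is withdrawn as soon as $X=0$. Step 4 implements this process.

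Put $b=\nu/(8\bar\nu)$ and $P_k=2bh_k/\nu$. By (2), $\sum_kP_k\le1$. Assign the product secretly to *cohort* $k$ with probability $P_k$. With the remaining probability it is never launched.

Cohort $0$ is launched at date $0$. The phases then run in the order: transparent phase $0$, spam phase $1$, transparent phase $1$, and so on through transparent phase $r$.

- *Spam phase $k$* lasts $2D_k$ dates, where $D_k=\lceil8s_{k-1}/\lambda\rceil$. Cohort $k$ is launched at a uniformly random one of the first $D_k$ dates. It is tested until $\tau_{k-1}$ with target $z_{k-1}$, and then waits in the slot. Survivors of cohort $k-1$ also stay in the slot. No message is sent. At the end, cohort $k-1$ and all unfinished tests are withdrawn.
- *Transparent phase $k$* lasts $D_k'=\lceil4S'e_k/\nu\rceil$ dates. The designer announces the current $X$. Cohort $k$ is tested from $\tau_{k-1}$ to $\tau_k$ with target $X$, and then waits in the slot. At the end, unfinished tests are withdrawn.

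Survivors of cohort $r$ stay forever. We establish three properties.

*(a) At the end of transparent phase $k$, every survivor has $X\ge2z_k$, and $E[X;\text{ in the slot}]\ge bh_k$.*

Condition on cohort $k$ and ignore the deadlines. Let $\Delta$ and $\Delta'$ be the numbers of dates its two portions of the test require, with $\Delta=0$ if $k=0$. Each trial takes a geometric number of dates. The martingale property gives
$$E[X_{\tau_k}\Delta]=E\sum_{n<\tau_{k-1}}\frac{X_n}{F(z_{k-1})}\le\frac{2s_{k-1}\nu}{\lambda}\quad(k\ge1),$$
$$E[X_{\tau_k}\Delta']=E\sum_{\tau_{k-1}\le n<\tau_k}\frac{X_n}{F(X_n)}\le S'e_k .$$
By Markov's inequality, each deadline removes at most $\nu/4$ from $EX_{\tau_k}=\nu$. At least $P_k\nu/2=bh_k$ remains.

*(b) Given the date, the message and the product's presence in the slot, its expected quality is at least the target.*

In a transparent phase this follows from $M\ge X$. In spam phase $k$, write $z=z_{k-1}$. At any date, the probability that a test is running is at most
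$$\frac{P_k}{D_k}\,\frac{E\tau}{F(z)}\le\frac{bh_{k-1}}{2z}.\tag{5}$$
In every other case in which the product is in the slot, $X\ge2z$, so $X-z\ge X/2$. By (a),
$$E[X-z;\text{ in the slot}]\ \ge\ \frac{bh_{k-1}}2-z\,\frac{bh_{k-1}}{2z}=0 .$$

*(c) At any date, the product is in the slot with probability at most $4b$.*

A test reaches $2z_j$ with probability at most $\nu/(2z_j)$, and $z_j\ge h_j$. In spam phase $k$, cohort $k-1$ therefore contributes at most $b$. Finished tests of cohort $k$ contribute at most $2b$, and running tests at most $b/2$ by (5). In transparent phase $k\ge1$, only those finished tests can be present, and the same holds after the last phase. In phase $0$, the probability is at most $P_0\le2b$.

**Step 4: Sharing the slot.** Draw the campaigns independently. A product launched at date $t$ is *eligible* if no other product is launched at $t$ and no admitted campaign occupies the slot. By (c), its conditional probability of being eligible satisfies
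$$a_i(t)\ge1-\sum_j4b_j=1/2 .$$
Admit an eligible product with probability $1/(2a_i(t))$. These probabilities are defined recursively in $t$. An admitted campaign keeps the slot until it is withdrawn.

Given product $i$'s launch date, its eligibility depends only on the other products and their coins. A launched campaign is thus admitted with probability exactly $1/2$, independently of its own quality, signals and progress. Consequently, (b) describes the belief of an agent who sees the product's name.

If that belief is $p$ and the target is $z\le p$, the agent accepts with probability $F(p)\ge F(z)$. The designer counts an acceptance toward the test with probability $F(z)/F(p)$. She stores the signals from uncounted consumption and uses them only when the test calls for them. By induction on the date, this mechanism reproduces the auxiliary process.

**Step 5: Welfare.** Since $s_k\ge h_0>\lambda/2$, we have $r+1\le2\sum_ks_k/\lambda$. By (3) and (4), every campaign completes its phases within
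$$\frac{16\sum_ks_k+4S'}{\lambda}+3(r+1)\ \le\ \frac{22\sum_ks_k+4S'}{\lambda}\ \le\ \frac{132\,T+280\,h}{\lambda}=:t^*$$
dates. By (a), each later agent can obtain at least $\frac12\sum_ib_ih=h/16$ by accepting every offer. Finally, $(1-\delta)t^*\le528\,T/V+1.1$ and $-\ln\delta\le1.01(1-\delta)$. Hence
$$W\ge\delta^{t^*}h/16\ge10^{-5}Ve^{-600\,T/V}.\qquad\square$$

### Proof of Lemma 2

Take $K$ independent products, each of quality $\mu/p$ with probability $p$ and zero otherwise. The first $n-1$ signals of a product are uninformative, and the $n$th reveals its quality. Testing the products in turn until a hit is found yields a value that converges, as $K\to\infty$, to
$$\frac{\mu}{1-(1-p)\delta^n}.\tag{6}$$

Fix any mechanism. A strategy of agent $t$ determines a probability $Q$ of consumption and an expected quality $G=E[\theta\,1_{\text{consume}}]$. Neither depends on his cost, given the strategy. Type $z$ maximizes $G-zQ$ and can secure zero.

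Since $\max\{S,J\}\ge T/2$, it suffices to treat $J$ and $S$ separately.

**Immediate reviews.** Let $n=1$ and $\mu=(1-\delta)L$, with $\mu<2m$. For small $p$ and large $K$, (6) gives $V\ge L-\varepsilon$.

Let $x_t$ be the probability of consumption at date $t$, and put $w_t=\mu(1+\sum_{s<t}x_s)$. The products already tried have expected total quality at most $\mu\sum_{s<t}x_s$, and an untried product has mean $\mu$. Thus every strategy has $G\le w_t$.

The function $u(z)=\sup(G-zQ)$ is convex, with $0\le u\le w_t$. An optimal strategy of type $z>0$ has $Q\le-u'(z-)$. Choose $Z\ge0$ with $P(Z\ge z)=-u'(z-)$ for $z>0$. Then $EZ\le w_t$, and
$$x_t\le EF(Z)\le\hat F(w_t).$$

Put $\Psi_\mu(x)=\int_\mu^xdy/\hat F(y)$. Since $w_{t+1}-w_t\le\mu\hat F(w_t)$ and $\hat F$ is nondecreasing, $\Psi_\mu(w_t)\le\mu t$. For $x\ge\mu$, it follows that
$$\langle1_{w_t>x}\rangle\le\delta^{\Psi_\mu(x)/\mu}\le e^{-\Psi_\mu(x)/L}.$$
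Integrating over $x$,
$$\langle w_t\rangle\le\mu+\int_\mu^\infty e^{-\Psi_\mu(x)/L}\,dx\le2m+Le^{-\Psi_\mu(2m)/L}.\tag{7}$$
Now $W\le m+\langle w_t\rangle$, and $\Psi_\mu(2m)\to J$ as $\delta\to1$. For $\delta$ near one, $W^{SB}\le3m+Le^{-J/L}+\varepsilon$.

**Delayed reviews.** Fix $\mu\in(0,2m]$ and choose $\delta$ so that $\delta^n=e^{-\mu/L}$. The value in (6) is at least $\mu/(\mu/L+p)$. We can therefore fix $p$ and $K$, independently of $n$, so that $V\ge L-\varepsilon$.

Take $q>F(\mu)$. Choose $\eta,\gamma>0$ with $F(\mu+\eta)<(1-\gamma)q$, and put $t_0=\lfloor n/q\rfloor$. Let $\pi_t$ be the probability that at least $n$ consumptions occur before date $t$.

Outside that event the designer knows nothing, so every strategy satisfies $G\le\mu Q+(\mu/p)\pi_t$. A type above $\mu+\eta$ thus consumes with probability at most $\mu\pi_t/(p\eta)$.

Let $o_n$ be the probability that at least $(1-\gamma)n$ of the first $t_0$ agents have costs at most $\mu+\eta$. By the law of large numbers, $o_n\to0$. Otherwise, $n$ consumptions require at least $\gamma n$ by higher types. Markov's inequality gives, for $t\le t_0$,
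$$\pi_t\le o_n+\frac{\mu}{p\eta\gamma n}\sum_{s<t}\pi_s .$$
By induction, $\pi_{t_0}\le o_ne^{\mu/(p\eta\gamma q)}$. This tends to zero uniformly over mechanisms.

At any date, $G$ is at most $\mu$ times one plus the expected number of revealed products. That number is always at most $t/n$. If fewer than $n$ consumptions occur before $t_0$, it is zero up to $t_0$ and at most $1+(t-t_0)/n$ afterward. Since $\mu\langle t/n\rangle\le L$,
$$W\le m+\mu+\delta^{t_0}(\mu+L)+\pi_{t_0}L .$$
As $n\to\infty$, $\delta^{t_0}\to e^{-\mu/(qL)}$. Taking $q$ near $F(\mu)$ and $\mu/F(\mu)$ near $S$ gives $W^{SB}\le5m+Le^{-S/L}+\varepsilon$.

Neither argument uses the visibility of names. $\square$

### Proof of Proposition 1

If $T=\infty$, Lemma 2 gives $\alpha(F)\le5m/L$ for every $L$. Otherwise put $R=T/m\ge4$. Lemma 2 with $L=T/(2\ln R)$ gives
$$\alpha(F)\le(10\ln R+1)/R\le11(\ln R)/R .$$

For the lower bound, let $V_1=1200\,T/\ln R$, which exceeds $m$. If $V\le V_1$, then
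$$W^{SB}/W^{FB}\ge m/(2V_1)=(\ln R)/(2400R).$$
If $V>V_1$, Lemma 1 gives
$$W^{SB}/W^{FB}\ge\tfrac12\,10^{-5}R^{-1/2}\ge\tfrac12\,10^{-5}(\ln R)/R.\qquad\square$$

### Proof of Proposition 2

**Part (i).** Assume $I(F)<\infty$, so that $F>0$ on $(0,\infty)$.

Consider a run of the index policy with first step $\sigma$, level $\ell$ and length $d$. Let $y$ be the product's posterior mean at the end of the run if $d<\infty$, and let $y=0$ otherwise. Then $0\le y\le\ell$. By (1), conditional on the history at the start of the run,
$$E[\theta\,1_{d=\infty}]=E[(\ell-y)(1-\delta^d)].$$
Write $y_s$ for the value of $y$ in the run containing step $s$. Put
$$A_s=Ey_s,\qquad \beta_s=E(\kappa_s-y_s)\ge0,\qquad R_s=E\theta_{i_s}.$$
Separating finite from infinite runs gives
$$R_s=A_s+E\sum_{\text{runs}:\ \sigma\le s}\ \sum_{k=\sigma}^{\sigma+d-1}(1-\delta)\delta^{k-\sigma}(\kappa_k-y_k).\tag{8}$$

We draw two consequences. First, with $\gamma_k=(1-\delta)\delta^k\beta_k$,
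$$R_s\ge\sum_{k\le s}\gamma_k.\tag{9}$$
Second, let $U_n=(1-\delta)\sum_{k\ge n}\delta^{k-n}R_k$. Runs that start by step $n$ contribute equally to the double sums in $U_n$ and $R_n$. A later run enters $U_n$ with weight $\delta^{\sigma-n}$. Since $\kappa$ is nonincreasing,
$$
\begin{aligned}
U_n-R_n&\le(1-\delta)\sum_{k\ge n}\delta^{k-n}A_k-A_n+(1-\delta)\sum_{k>n}\delta^{k-n}\beta_k\\
&=(1-\delta)\sum_{k>n}\delta^{k-n}E\kappa_k-\delta A_n\ \le\ \delta\beta_n .
\end{aligned}\tag{10}
$$

Under the silent policy, let $n(t)\le t$ be the number of acceptances before date $t$. The offer conveys no information, so agent $t$ values it at a deterministic number $w_t$ and accepts with probability $q_t=F(w_t)$. Thus $n(t)$ is independent of the catalog, $w_t=ER_{n(t)}$, and $W\ge\langle w_t\rangle$.

Put $a_t=EU_{n(t)}$. The identity $U_n=(1-\delta)R_n+\delta U_{n+1}$ implies
$$a_t-\delta a_{t+1}=(1-\delta)\big[w_t+(1-q_t)(a_t-w_t)\big].$$
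Here $a_0=V$, and $a_t\le\sum_i\mu_i$. Summing with weights $\delta^t$ and using (10) and $n(t)\le t$,
$$V-\langle w_t\rangle\le\sum_t(1-q_t)\,E\gamma_{n(t)}.\tag{11}$$

Let $v_t=E\sum_{k<n(t)}\gamma_k$. Then $v_{t+1}-v_t=q_tE\gamma_{n(t)}$, and (9) gives
$$w_t\ge v_t+E\gamma_{n(t)}\ge v_{t+1}.$$
If $E\gamma_{n(t)}>0$, then $q_t>0$. Since $g=(1-F)/F$ is nonincreasing,
$$(1-q_t)E\gamma_{n(t)}=g(w_t)(v_{t+1}-v_t)\le\int_{v_t}^{v_{t+1}}g .$$
The sum in (11) is therefore at most $I(F)$.

**Part (ii).** By part (i), only the lower bound is needed. Use the market with immediate reviews from Lemma 2, where now $\hat F=F$. The definition of $w_t$ there gives
$$L-\langle w_t\rangle=\delta L\langle1-x_t\rangle .$$
For any $B>0$, outside options contribute at most $B(1-x_t)+E(C-B)^+$ to welfare at date $t$. Hence
$$L-W\ge\Big(1-\frac B{\delta L}\Big)\big(L-\langle w_t\rangle\big)-E(C-B)^+ .$$

Take $B=\sqrt L$ with $L>1$, and apply the first inequality in (7). Let $K\to\infty$, $p\to0$ and $\delta\to1$. With $I_x=\int_0^xg$, we have $\Psi_\mu(x)\to x+I_x$, and dominated convergence yields
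$$\sup(V-W^{SB})\ge\big(1-L^{-1/2}\big)\int_0^\infty e^{-y}L\big(1-e^{-I_{Ly}/L}\big)\,dy-E(C-\sqrt L)^+ .$$
As $L\to\infty$, the lower limit of the right side is at least $I(F)$ by Fatou's lemma. $\square$

### Proof of Proposition 3

Use the market with immediate reviews.

Under transparency, an untried product is accepted with probability $F(\mu)$. Thus $W\le m+\mu+LF(\mu)$, while $V$ can be made arbitrarily close to $L$. Letting $\delta\to1$ and then $L\to\infty$ proves (i).

For (ii), add a product of known quality $2\mu$. By induction on the date, the designer has learned nothing, and every agent strictly prefers this product to all the others in the catalog. Hence $W\le m+2\mu$. The same limits give a share of zero. $\square$
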